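\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Union-Bound Proof of the Inner Bound for Multiaccess Channels with State Known to One Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-alphabet memoryless multiaccess channel with two independent messages and an i.i.d.\ state that one encoder knows non-causally. Kotagiri and Laneman gave an inner bound on its capacity region under the average error criterion. We give a short, self-contained proof of the whole bound. Each pair consisting of a message and an auxiliary word receives a uniform random mark, and the informed encoder may use any word whose mark lies below a state-dependent threshold. The expected number of such words is bounded by a constant, so a union bound covers all of them and the distribution of the encoder's choice is never needed. The only other tools are Markov's inequality, the inequality $1-a\le e^{-a}$, and the weak law of large numbers.

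The argument also accommodates input constraints, and so gives the same authors' inner bound for the binary noiseless channel. With a standard quantization of the auxiliary variable, it gives their generalized dirty paper coding bound for the Gaussian channel with positive powers and variances.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two encoders send independent messages to one decoder over a memoryless multiaccess channel (MAC) $p(y|x_1,x_2,s)$. The informed encoder sees the entire i.i.d.\ state sequence $S^n$ before it transmits. The uninformed encoder and the decoder do not see it. The main theorem of Kotagiri and Laneman \cite[Theorem~1]{KL} is an achievable rate region for this model with finite alphabets. Our aim is to prove that theorem with as little machinery as possible.

\subsection{Motivation}
The model arises in information embedding and in networks where only some users are cognitive \cite{KL}. It also exhibits a recurring difficulty in coding proofs. The informed encoder inspects its codebook and selects an auxiliary word that suits the state. The selection changes the distribution of the selected word, and also of the words that were passed over.

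With one user, the words passed over can be ignored, because they carry the correct message. With two users they matter, because one of them may combine with a wrong codeword of the other user to cause an error. The known proofs each use a specific device to control the selection. We show that its distribution need not be analyzed.

\subsection{Background}
The theorem contains the direct parts of the coding theorems of Ahlswede and Liao for the MAC \cite{Ahlswede,Liao}, and of Gel'fand and Pinsker for channels with state \cite{GP}. The proof in \cite{KL} combines the two classical schemes. It uses bins, strong typicality, a covering estimate, the Markov lemma, and three packing estimates. Related regions for two informed encoders appear in \cite{Jafar,PZE}. A complete proof of this kind must also account for the dependence between the selected index and the rest of the bin, an issue treated by Minero, Lim, and Kim \cite{MLK}. Time sharing between two successive decoders is not an immediate shortcut, since one corner point can have a negative rate (see Section~\ref{sec:binary}).

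Later methods avoid typicality. Verd\'u gives one-shot covering and packing lemmas \cite{Verdu}. Yassaee, Aref, and Gohari keep the bins, let the encoder and the decoder sample from normalized likelihoods, and apply Jensen's inequality jointly to the two normalizing sums \cite{YAG}. Their proof of the Gel'fand--Pinsker theorem adapts to the present model.

Li and Anantharam \cite{LA}, building on Li and El Gamal \cite{LE}, remove the bins. Their encoder selects the winner of a Poisson race, and their Poisson matching lemma controls the race conditionally on its winner. A generalized form of the lemma controls ranks. From it Liu and Li derive a refinement lemma and a coding theorem for acyclic networks, of which the present model is an instance \cite{LL}. The methods of \cite{YAG} and of \cite{LA,LL} are the shortest earlier routes to the theorem that we know.

\subsection{Main Contributions and Organization of the Paper}
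Our contribution is a proof. The rate regions are those of \cite{KL}. We give each message $m$ and auxiliary word $u$ a uniform mark $T(m,u)$, fix a constant $\lambda$, and call $u$ \emph{eligible} if
\[
T(m,u)\le \lambda\, p(u|s).
\]
Since $p(\cdot|s)$ sums to one, an eligible word exists with probability at least $1-e^{-\lambda}$, and the expected number of eligible words is at most $\lambda$. We can therefore afford to replace the event ``$u$ is selected'' by the larger event ``$u$ is eligible.'' The latter involves a single mark, so conditioning on it leaves the rest of the code untouched. What remains is the union bound for an ordinary MAC. Table~\ref{tab:compare} shows what this replaces.

\begin{table}[ht]
\caption{Ingredients of four routes to the inner bound.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.16\textwidth}|p{0.23\textwidth}|p{0.27\textwidth}|p{0.19\textwidth}|}
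\hline
Method & Selected word & Competing words & Removed at the end\\
\hline
Typicality \cite{KL} & Covering estimate, Markov lemma & Packing estimates, dependence within a bin & Bin rate, typicality slack\\
\hline
Likelihood coders \cite{YAG} & Normalized weights, symmetry, change of measure & Two-variable Jensen inequality & Bin size, stochastic encoder and decoder\\
\hline
Poisson matching \cite{LA,LL} & Exact law of the winner of a race & Expected rank given the winner, harmonic reweighting of ranks & A logarithmic factor\\
\hline
This paper & Selected implies eligible & Union bound, Markov's inequality & The constant $\lambda$\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The closest work is \cite{LA}, from which we take the idea of marking message--word pairs and of decoding by likelihood divided by mark. The eligibility test is the acceptance test of rejection sampling \cite{vN}. Shared uniform thresholds are familiar from survey sampling \cite{BEJ} and from protocol compression \cite{BR}. Clipping a union bound at one before averaging is as in \cite{PPV}. The step that we have not found in earlier proofs is the union bound over all eligible words, which takes the place of both exact sampling and the matching lemmas.

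Section~\ref{sec:defs} fixes the model. Section~\ref{sec:dm} states the theorem and derives the binary bound. Section~\ref{sec:gauss} derives the Gaussian bound for positive powers and variances, and Section~\ref{sec:concl} concludes. The proof of the theorem is in Appendix~\ref{app:main} and relies only on Section~\ref{sec:defs}. We do not revisit the outer bounds of \cite{KL}.

\section{Notations and Definitions}\label{sec:defs}
Random variables are written in upper case, their values in lower case, and their alphabets in calligraphic type. Logarithms are to base two, and rates are nonnegative. Alphabets are finite except in Section~\ref{sec:gauss}.

The states $S_1,\dots,S_n$ are i.i.d.\ with law $p(s)$. Given the inputs and the states, the output has law $\prod_{i=1}^n p(y_i|x_{1,i},x_{2,i},s_i)$. For $j=1,2$, the message $W_j$ is uniform on $\mathcal W_j=\{1,\dots,M_j\}$, where $M_j=\lceil 2^{nR_j}\rceil$. The variables $W_1$, $W_2$, and $S^n$ are independent.

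\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ is a triple of maps
\[
f_1:\mathcal S^n\times\mathcal W_1\to\mathcal X_1^n,\qquad
f_2:\mathcal W_2\to\mathcal X_2^n,\qquad
g:\mathcal Y^n\to\mathcal W_1\times\mathcal W_2 .
\]
Its error probability is $P_e=\Pr[g(Y^n)\ne(W_1,W_2)]$ when the inputs are $f_1(S^n,W_1)$ and $f_2(W_2)$.
\end{definition}

\begin{definition}
We call $(R_1,R_2)$ achievable if the infimum of $P_e$ over codes of length $n$ with these rates tends to zero as $n\to\infty$. The closure of the set of such pairs is the capacity region $\mathcal C$.
\end{definition}

\begin{definition}\label{def:P}
The class $\mathcal P^i$ consists of the tuples $(Q,S,U_1,X_1,X_2,Y)$, with $Q$ and $U_1$ on arbitrary finite alphabets, whose law has the form\footnote{In \cite[Definition~4]{KL} the last factor is printed with $q$ in place of $s$. The channel law is evidently intended.}
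\[
p(q)\,p(s)\,p(u_1|s,q)\,p(x_1|u_1,s,q)\,p(x_2|q)\,p(y|x_1,x_2,s).
\]
\end{definition}

\section{Discrete Memoryless Case}\label{sec:dm}
We first state the general bound and then apply it to a binary channel.

\subsection{Inner Bound for the Capacity Region}

\begin{theorem}[Kotagiri and Laneman]\label{thm:main}
The capacity region $\mathcal C$ contains the closure of the set of pairs $(R_1,R_2)$ such that, for some member of $\mathcal P^i$,
\begin{subequations}\label{eq:region}
\begin{align}
R_1&<I(U_1;Y|X_2,Q)-I(U_1;S|Q),\\
R_2&<I(X_2;Y|U_1,Q),\\
R_1+R_2&<I(U_1,X_2;Y|Q)-I(U_1;S|Q).
\end{align}
\end{subequations}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:main}.

\medskip
\noindent\textit{Remarks:}
\begin{itemize}
\item The statement in \cite{KL} takes $|\mathcal Q|\le4$ and $|\mathcal U_1|\le|\mathcal X_1||\mathcal X_2||\mathcal S|+4$. It is included here, since we allow all finite auxiliary alphabets.
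\item The proof loses a factor $\lambda^2$ in the error probability. This has no effect on rates, but we claim no improvement on the finite-length bounds of \cite{YAG,LA,LL}.
\end{itemize}

The binary and Gaussian channels have input constraints, which the next proposition handles.

\begin{proposition}\label{prop:cost}
For $j=1,2$, let $c_j:\mathcal X_j\to[0,\infty)$ vanish at some letter, denoted $0$. Suppose that (\ref{eq:region}) holds for a member of $\mathcal P^i$ with $\E\,c_j(X_j)<\Gamma_j$ for both $j$. Then $(R_1,R_2)$ is achievable by codes that satisfy $\sum_i c_j(x_{j,i})\le n\Gamma_j$ for both $j$, all messages, and all state sequences.
\end{proposition}

\noindent\textbf{Proof:} See Appendix~\ref{app:cost}.

\medskip
Concatenating two codes preserves such constraints. Hence the constrained capacity regions below are convex as well as closed.

\subsection{Binary Noiseless Example}\label{sec:binary}
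Let $Y=X_1\oplus X_2\oplus S$ with $S\sim\mathrm{Bernoulli}(\beta)$. Encoder $j$ may send at most $np_j$ ones, where $0\le p_j\le1/2$. Write $h$ for the binary entropy function and $a*b=a(1-b)+b(1-a)$. The following is \cite[Corollary~1]{KL}.

\begin{corollary}
Let $a_{10},a_{01}\in[0,1]$ satisfy $(1-\beta)a_{10}+\beta(1-a_{01})\le p_1$, and put
\[
h_1=(1-\beta)h(a_{10})+\beta h(a_{01}),\qquad b=(1-\beta)a_{10}+\beta a_{01}.
\]
Every pair with
\[
R_1<h_1,\qquad R_2<h(p_2),\qquad R_1+R_2<h_1+h(p_2*b)-h(b)
\]
is achievable. The closed convex hull of all such pairs lies in the capacity region.
\end{corollary}

\noindent\textbf{Proof:} Take $Q$ constant, $\Pr[X_1=1|S=0]=a_{10}$, $\Pr[X_1=0|S=1]=a_{01}$, $U_1=X_1\oplus S$, and $X_2\sim\mathrm{Bernoulli}(p_2)$. Then $U_1\sim\mathrm{Bernoulli}(b)$, $H(U_1|S)=h_1$, and $Y=U_1\oplus X_2$, so (\ref{eq:region}) becomes the displayed system. If the system has a solution, then $p_1,p_2>0$. Replace each input independently by $0$ with a small probability. Both mean costs are now strictly below their limits, and (\ref{eq:region}) persists by continuity. Proposition~\ref{prop:cost} applies. \hfill$\blacksquare$

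\medskip
\noindent\textit{Remark:} Take $\beta=1/2$, $a_{10}=1-a_{01}=p_1$, and $0<p_1<p_2$. The corollary gives the triangle $R_1+R_2<h(p_1)$. For this distribution, $I(U_1;Y)-I(U_1;S)=h(p_1)-h(p_2)$ is negative and $I(X_2;Y)=0$. Successive decoding would therefore need a change of distribution or a further argument. The proof in Appendix~\ref{app:main} needs no such case distinction.

\section{Gaussian Memoryless Case}\label{sec:gauss}
Now let $Y=X_1+X_2+S+Z$, with state $S\sim\mathcal N(0,P_S)$ and independent noise $Z\sim\mathcal N(0,N)$. Every transmitted word must satisfy $\sum_i x_{j,i}^2\le nP_j$. We assume $P_1,P_2,P_S,N>0$. The auxiliary variable below is the one chosen in \cite{KL}, which generalizes Costa's \cite{Costa}.

\begin{definition}
For $-1<\rho\le0$ and $\alpha\in\mathbb R$, put
\begin{align*}
P'&=P_1(1-\rho^2), & V&=P_1+\alpha^2P_S+2\alpha\rho\sqrt{P_1P_S},\\
N'&=N+(1-\alpha)^2P_SP'/V, & B&=P_1+P_S+2\rho\sqrt{P_1P_S}+N,
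\end{align*}
and
\[
r_1=\frac12\log\frac{P'B}{VN'},\qquad
r_2=\frac12\log\Big(1+\frac{P_2}{N'}\Big),\qquad
r_3=\frac12\log\frac{P'(B+P_2)}{VN'}.
\]
\end{definition}

These are the functions in \cite[Theorem~2]{KL}. The endpoint $\rho=-1$ listed there contributes no rate pairs, because the argument of the logarithm in $r_1$ is then zero or undefined.

\begin{theorem}[Kotagiri and Laneman]\label{thm:gauss}
If $R_1<r_1$, $R_2<r_2$, and $R_1+R_2<r_3$ for some $-1<\rho\le0$ and $\alpha\in\mathbb R$, then $(R_1,R_2)$ is achievable on the Gaussian channel. The closed convex hull of all such pairs lies in its capacity region.
\end{theorem}

\noindent\textbf{Proof:} Take $Q$ constant. Let $X_1\sim\mathcal N(0,P_1)$ be jointly Gaussian with $S$ with correlation coefficient $\rho$, let $X_2\sim\mathcal N(0,P_2)$ be independent of the pair, and set $U_1=X_1+\alpha S$. Then $U_1$ has variance $V$, its variance given $S$ is $P'$, and the variance of $S$ given $U_1$ is $P_SP'/V$. The output $Y=U_1+(1-\alpha)S+X_2+Z$ has variance $B+P_2$. Its variances given $X_2$, given $U_1$, and given both are $B$, $N'+P_2$, and $N'$, respectively. Hence the right sides of (\ref{eq:region}) are $r_1,r_2,r_3$. By continuity, we may lower the variances of $X_1$ and $X_2$ slightly and keep (\ref{eq:region}).

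Next we quantize $U_1$, leaving all other variables unchanged. We use the following standard fact \cite{Pinsker}. If $[U]_\ell$ is the cell containing $U$ in the $\ell$th member of a refining sequence of finite partitions that generates the Borel sets of $\mathbb R$, then $I([U]_\ell;A)\to I(U;A)$ for every random vector $A$. For $U_1$ and for each of its quantizations, independence from $X_2$ gives
\begin{align*}
I(U_1;Y|X_2)&=I(U_1;X_2,Y),\\
I(U_1,X_2;Y)&=I(X_2;Y)+I(U_1;X_2,Y),\\
I(X_2;Y|U_1)&=I(U_1,X_2;Y)-I(U_1;Y).
\end{align*}
All these terms are finite, as is $I(U_1;S)$. Thus (\ref{eq:region}) holds with $U_1$ replaced by some $[U_1]_\ell$. The new joint law still factors as in Definition~\ref{def:P}.

Appendices~\ref{app:main} and~\ref{app:cost} now apply with $c_j(x)=x^2$. Sums and products over auxiliary words remain finite, sums over $s,x,y$ become integrals, and probabilities of $y$ become densities. To make the random map $F$ measurable, let the $i$th letter of $F(s,u)$ be the $\xi_i$-quantile of $p(x_1|u_i,s_i)$, where $\xi_1,\dots,\xi_n$ are independent and uniform on $(0,1)$. The law of large numbers applies because an information density with finite mutual information is integrable. \hfill$\blacksquare$

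\section{Conclusions}\label{sec:concl}
We proved the inner bound of \cite{KL} for the two-encoder MAC with one informed encoder, and recovered its binary and Gaussian forms. Compared with a random coding proof for the MAC without state, the state adds two estimates: an eligible word fails to exist with probability at most $e^{-\lambda}$, and a given word is eligible with probability at most $\lambda p(u|s)$. Both follow directly from the definition of the marks.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $\mathcal C$ is closed, it suffices to show that a pair satisfying (\ref{eq:region}) for a fixed member of $\mathcal P^i$ is achievable. From now on, $s,u,x,y$ stand for the words $s^n,u_1^n,x_2^n,y^n$. The letter $p$ refers to the $n$-fold product of the fixed law, or to one of its marginals or conditionals. The word $q^n$ is drawn from $p(q^n)$ as part of the code. Until Step~4 everything is conditional on it, and we omit it from the notation.

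\subsubsection{Encoding and Decoding}
Fix $\lambda\ge1$. Draw the following independently:
\begin{itemize}
\item a mark $T(m,u)$, uniform on $(0,1]$, for every $m\in\mathcal W_1$ and $u\in\mathcal U_1^n$;
\item a codeword $X(k)\sim p(x)$ for every $k\in\mathcal W_2$;
\item a random map $F$ such that $F(s,u)\sim p(x_1^n|u,s)$ for every $(s,u)$.
\end{itemize}
Each outcome defines a deterministic code.
\begin{itemize}
\item\textbf{Encoding:} Given message $m$ and state $s$, call $u$ \emph{eligible} if $T(m,u)\le\lambda p(u|s)$. The informed encoder selects the first eligible $u$ in a fixed order and sends $F(s,u)$. If there is none, it sends a fixed word. Given message $k$, the uninformed encoder sends $X(k)$.
\item\textbf{Decoding:} Given $y$, find a triple $(m,v,k)\in\mathcal W_1\times\mathcal U_1^n\times\mathcal W_2$ with the largest \emph{score}
\[
\frac{p(v,y|X(k))}{T(m,v)},
\]
breaking ties in a fixed order, and set $g(y)=(m,k)$.
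\end{itemize}

\subsubsection{Analysis of Probability of Error}
We take the messages to be $(1,1)$. The same estimates hold for every message pair.

\smallskip
\noindent\textit{Step 1: An eligible word exists.} For each $s$, the probability that no word is eligible is
\[
\prod_u\max\{0,\,1-\lambda p(u|s)\}\le\prod_u e^{-\lambda p(u|s)}=e^{-\lambda}.
\]

\noindent\textit{Step 2: Competing triples.} Fix words with $p(s,u,x,y)>0$, so that only the code is random. Condition on $X(1)=x$ and on $u$ being eligible. All marks other than $T(1,u)$ and all codewords other than $X(1)$ keep their original joint law. The triple $(1,u,1)$ has score at least
\[
\tau=\frac{p(u,y|x)}{\lambda p(u|s)}.
\]
If $g(y)\ne(1,1)$, some other triple $(m,v,k)$ scores at least as much as $(1,u,1)$. Note that $\E\,p(v,y|X(k))$ equals $p(v,y|x)$ for $k=1$ and $p(v,y)$ for $k\ne1$.
\begin{itemize}
\item If $(m,v)\ne(1,u)$, the mark is uniform and independent of $X(k)$, so the score reaches $\tau$ with probability at most $\E\,p(v,y|X(k))/\tau$. The sum over these triples is at most $M_1[\,p(y|x)+M_2\,p(y)\,]/\tau$.
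\item If $(m,v)=(1,u)$ and $k\ne1$, the two marks coincide, so we need $p(u,y|X(k))\ge p(u,y|x)$. By Markov's inequality, the sum of the probabilities over these triples is at most $M_2\,p(u,y)/p(u,y|x)$.
\end{itemize}
Since $p(u,y|x)=p(u)p(y|u,x)$ and $\lambda\ge1$, the union bound gives
\begin{equation}\label{eq:rivals}
\Pr[\,g(y)\ne(1,1)\mid X(1)=x,\ u\text{ eligible}\,]\le\min\{1,\lambda\Delta\}\le\lambda\min\{1,\Delta\},
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta=M_1\frac{p(u|s)}{p(u)}\frac{p(y|x)}{p(y|u,x)}
+M_2\frac{p(y|u)}{p(y|u,x)}
+M_1M_2\frac{p(u|s)}{p(u)}\frac{p(y)}{p(y|u,x)}.
\end{equation}

\noindent\textit{Step 3: Selected implies eligible.} Neither the selection nor $g$ depends on $F$. Given the marks, the codewords, and the state $s$, if $u$ is selected and $X(1)=x$, then averaging over $F$ gives the output the law $p(y|s,u,x)$. By Step~1, the error probability $\bar P_e$ averaged over the code satisfies
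\begin{align}
\bar P_e&\le e^{-\lambda}+\sum_{s,u,x,y}p(s)\,p(x)\,p(y|s,u,x)\,
\Pr[\,u\text{ selected},\ g(y)\ne(1,1)\mid X(1)=x\,]\nonumber\\
&\stackrel{(a)}{\le} e^{-\lambda}+\sum_{s,u,x,y}p(s)\,p(x)\,p(y|s,u,x)\cdot\lambda p(u|s)\cdot\lambda\min\{1,\Delta\}\nonumber\\
&\stackrel{(b)}{=}e^{-\lambda}+\lambda^2\,\E_p\min\{1,\Delta\}.\label{eq:final}
\end{align}
Only tuples with $p(s,u,x,y)>0$ contribute, since a word with $p(u|s)=0$ is never eligible. In $(a)$ we replace ``selected'' by ``eligible,'' an event of probability at most $\lambda p(u|s)$ that is independent of $X(1)$, and apply (\ref{eq:rivals}). In $(b)$ we use $p(s,u,x,y)=p(s)p(u|s)p(x)p(y|s,u,x)$.

\smallskip
\noindent\textit{Step 4: The limit.} Average (\ref{eq:final}) over $q^n$. The expectation is then over $n$ i.i.d.\ copies of $(Q,S,U_1,X_2,Y)$. By the weak law of large numbers, $\frac1n\log$ of the three terms in (\ref{eq:Delta}) converge in probability to
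\begin{gather*}
R_1+I(U_1;S|Q)-I(U_1;Y|X_2,Q),\qquad R_2-I(X_2;Y|U_1,Q),\\
R_1+R_2+I(U_1;S|Q)-I(U_1,X_2;Y|Q),
\end{gather*}
respectively. All three are negative by (\ref{eq:region}), so $\E_p\min\{1,\Delta\}\to0$. The infimum of $P_e$ over codes is at most the average, so its limit superior is at most $e^{-\lambda}$. As $\lambda\ge1$ was arbitrary, $(R_1,R_2)$ is achievable. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}
Use the code of Appendix~\ref{app:main}, with the all-zero word sent when no word is eligible. Let $\delta_j$ be the probability under $p$ that $\sum_i c_j(X_{j,i})>n\Gamma_j$. The weak law of large numbers gives $\delta_j\to0$.

The uninformed encoder violates its constraint with probability $\delta_2$. A selected word is eligible, and $F$ is independent of the marks given $q^n$. Hence the informed encoder violates its constraint with probability at most the average over $q^n$ of
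\[
\sum_{s,u}p(s)\,\lambda p(u|s)\,\Pr[F(s,u)\text{ violates the constraint}],
\]
which is $\lambda\delta_1$.

Now let each encoder send the all-zero word in place of any violating word, and leave the decoder unchanged. Every resulting code meets both constraints. The average error probability increases by at most $\lambda\delta_1+\delta_2$, which tends to zero for fixed $\lambda$. Step~4 finishes the proof. \hfill$\blacksquare$

\end{document}
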